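# Relaxation Time and Cutoff for the Swapping Algorithm on Two Bimodal Examples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Madras and Zheng studied the swapping algorithm with $N+1$ equally spaced inverse temperatures on two examples of size $M$. For $N$ proportional to $M$, they bounded its relaxation time by $O(M^8)$ for an exponential valley and by $O(M^9)$ for the mean-field Ising model. We find the true rates for the same chains. For the valley, the relaxation time is of order $N^2M^2$ whenever $N=O(M)$. For the Ising model with $M$ odd and fixed inverse temperature $\beta^*>1$, it is asymptotic to $\frac38(\beta^*-1)NM^2\log M$ whenever $\sqrt M\ll N=O(M)$. In both cases, when $N$ is of order $M$, the worst-case total variation distance has a cutoff after $\frac12\log N+O(1)$ relaxation times.

**Keywords:** Markov chain Monte Carlo; parallel tempering; spectral gap; cutoff; mean-field Ising model

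## 1. INTRODUCTION

A Metropolis chain can take exponentially long to cross between two well separated modes of its target. Geyer's swapping algorithm [8], also called parallel tempering, runs one replica of the system at each of $N+1$ temperatures and lets neighbouring replicas trade places. A replica can then change modes while it is hot and carry the change back to the target temperature.

Madras and Zheng [11] proved that this works in polynomial time in two examples. In each, the target is proportional to $e^{\beta^*G(x)}$ on a set $\mathcal A$, with $\beta^*>0$ fixed.

**Example I (Exponential valley).** *The set $\mathcal A$ consists of the odd integers in $[-2M-1,2M+1]$, and $G(x)=|x|$. The proposal chain adds $\pm2$ with equal probabilities, and stays put if the result is outside $\mathcal A$.*

**Example II (Mean-field Ising model).** *Here $M$ is odd, $\mathcal A=\{-1,1\}^M$, and $G(x)=(\sum_jx[j])^2/2M$. The proposal chain reverses a uniformly chosen spin. The bimodal case is $\beta^*>1$.*

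For $N$ proportional to $M$, the main theorem of [11] bounds the relaxation time by $O(M^8)$ in Example I and by $O(M^9)$ in Example II. Woodard, Schmidler and Huber [18] extended the method to general targets. Their Theorem 3.1, with the within-mode estimates of [11], gives $O(M^7)$ and $O(M^{15/2})$. Bhatnagar and Randall [3] treated asymmetric examples, Lee and Shen [10] improved the dependence on the number of modes, and Rudzis [15] obtained bounds in terms of the partition function. These works do not give matching upper and lower bounds for the two examples.

We show that, for $N$ proportional to $M$, the answers are as follows.

| | Relaxation time | Mixing time (with cutoff) |
|---|---|---|
| Example I | order $M^4$ | order $M^4\log M$ |
| Example II, $\beta^*>1$ | $\sim\frac38(\beta^*-1)NM^2\log M$ | $\sim\frac3{16}(\beta^*-1)NM^2\log^2M$ |

The results on the relaxation time extend to smaller $N$, where the algorithm is faster. The order is $M^2$ in Example I with $N=1$, and $M^{5/2}\log M$ in Example II with $\beta^*>1$ and $N=\lceil\sqrt M\rceil$.

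A common heuristic treats the temperature of a replica as a simple random walk, and predicts a relaxation time of order $N^3$ (see Doll and Dupuis [6]). Both examples are slower, because a replica cannot move far in temperature until its energy has changed. In Example I the delay comes from the few hottest levels. In Example II, a level at $\beta=1+\varepsilon$ acts as a resistor of size proportional to $1/\varepsilon$, and summing down to $\varepsilon=M^{-1/2}$ produces the logarithm. Bottlenecks at a critical temperature are familiar from simulations [9].

Our proof follows the replicas that still remember their initial signs. Bounding the distance to a product measure through such a set is an idea used by Miller and Peres [13], and by Salez [16] for exclusion processes with reservoirs. Salez relies on negative dependence. Here the replicas move through a common fluctuating background of energies, and the main task is to show that $r$ of them nevertheless lose their memory at almost $r$ times the rate of one.

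Section 2 states the results, and Section 3 collects lemmas. Section 4 reduces the results to eigenvalue estimates, which are proved in Sections 5–8.

## 2. CONVERGENCE RATES AND THE MAIN RESULTS

We use exactly the chain of [11]. Put
$$n=N+1,\qquad \delta=\beta^*/N,\qquad \beta_i=i\delta\quad(0\le i\le N).$$
We call $i$ a *level*. Let $h_i$ be the distribution proportional to $e^{\beta_iG}$, and let $T_i$ be its Metropolis chain for the proposal described above. Let $\psi=h_0\otimes\cdots\otimes h_N$.

The updating chain $\tilde P$ on $\mathcal A^n$ picks a level $i$ uniformly and applies $(I+T_i)/2$ to $x_i$. The pure swapping chain $Q$ exchanges $x_j$ and $x_{j+1}$ with probability $\rho_j/2N$ for each $0\le j<N$, where
$$\rho_j=\min\{1,\ e^{\delta(G(x_j)-G(x_{j+1}))}\},$$
and otherwise does nothing. Both chains are reversible for $\psi$ and have spectrum in $[0,1]$. The swapping chain is
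$$W=Q\tilde PQ.$$
Let $\lambda$ be its spectral gap, so that $1/\lambda$ is its relaxation time. Define
$$d(t)=\max_x\|W^t(x,\cdot)-\psi\|_{TV},\qquad t_{\rm mix}(\alpha)=\min\{t:d(t)\le\alpha\}.$$

Fix a constant $K\ge1$. The letters $c,C$ denote positive constants that depend only on $\beta^*$ and $K$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

In this notation, Theorem 2 of [11] bounds $1/\lambda$ by $CN^6M^2e^{4\beta^*M/N}$ in Example I and by $CN^6M^3e^{\beta^*M/N}$ in Example II. Our first result improves the order of these bounds with no restriction on $N$.

**Theorem 1.** *Let $\beta^*>0$. For all $M\ge3$ and $N\ge1$,*
$$\frac1\lambda\le\begin{cases}CN^2M(M+N)&\text{in Example I,}\\[2pt] CN^2M(\sqrt M+N\log M)\exp\Big(\min\Big\{\dfrac{CM}{N^2},\dfrac{\beta^*M}{2N}\Big\}\Big)&\text{in Example II.}\end{cases}$$

The next two theorems are the main results.

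**Theorem 2.** *(a) In Example I, if $1\le N\le KM$, then $1/\lambda\asymp N^2M^2$.*

*(b) In Example II, if $\beta^*>1$, $M\ge 3$ and $\sqrt M\le N\le KM$, then*
$$1-\frac C{\log M}\ \le\ \frac{1/\lambda}{\frac38(\beta^*-1)NM^2\log M}\ \le\ 1+\frac C{\log M}+C\Big(\frac{\sqrt M}N\Big)^{1/3}.$$

**Theorem 3.** *Consider Example I with $\beta^*>0$ or Example II with $\beta^*>1$, and let $M/K\le N\le KM$. For every $\alpha\in(0,1)$,*
$$t_{\rm mix}(\alpha)=\frac1\lambda\Big(\frac12\log N+O(1)\Big),$$
*where the implied constant depends only on $\alpha$, $\beta^*$ and $K$.*

In proving Theorems 2 and 3 we may assume that $M$ is large, since only finitely many pairs $(M,N)$ are then left out.

## 3. SOME USEFUL LEMMAS

The first lemma replaces a product of kernels by a sum.

**Lemma 4.** *Let $P,Q$ be self-adjoint operators with spectra in $[0,1]$. If $\|f\|^2\le b\langle f,[2(I-Q)+(I-P)]f\rangle$ for all $f$, then $\|f\|^2\le(1+b)\langle f,(I-QPQ)f\rangle$ for all $f$.*

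*Proof.* We have
$$I-QPQ=(I-Q^2)+Q(I-P)Q.\tag{1}$$
Since $I-Q^2\ge2Q(I-Q)Q$, the hypothesis applied to $Qf$ gives $\|Qf\|^2\le b\langle f,(I-QPQ)f\rangle$. By (1), also $\|f\|^2-\|Qf\|^2\le\langle f,(I-QPQ)f\rangle$. ∎

The next two lemmas are standard. We write $\mathrm{Var}_p$ for the variance in coordinate $p$ with the other coordinates fixed.

**Lemma 5.** *Under a product measure, $|\mathrm{Cov}(f,g)|\le\sum_p(E\,\mathrm{Var}_pf)^{1/2}(E\,\mathrm{Var}_pg)^{1/2}$.*

*Proof.* Expand $f$ and $g$ in martingale differences by revealing the coordinates in order. By Jensen's inequality, the $p$th difference of $f$ has second moment at most $E\,\mathrm{Var}_pf$. ∎

**Lemma 6.** *Let a finite reversible chain have nonnegative spectrum, stationary law $\pi$ with $\pi_{\min}\le 1/e$, and Dirichlet form $\mathcal E$. Suppose $\mathrm{Ent}_\pi(f^2)\le L\,\mathcal E(f)$ for all $f$. Then for $b\ge1$ its worst-case total variation distance is at most $e^{-b}$ at all times $t\ge CL(b+\log\log(1/\pi_{\min}))$.*

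*Proof.* For continuous time and the $\ell^2$ distance this follows from [5, Theorem 3.7 and Lemma 3.1]. The $\ell^2$ distance in discrete time is no larger, because $x^t\le e^{-t(1-x)}$ for $x\in[0,1]$. ∎

Next consider a birth and death chain with stationary law $\pi$ and a base point $o$. For $y\ne o$, let $\pi^>(y)$ be the mass at or beyond $y$ as seen from $o$. Let $R(y)$ be the sum of the reciprocal conductances of the edges between $o$ and $y$. The following bounds come from Miclo [12] and Barthe and Roberto [2].

**Lemma 7.** *For every $g$,*
$$\mathrm{Var}_\pi g\le4\max_y\pi^>(y)R(y)\ \mathcal E(g),\qquad \mathrm{Ent}_\pi(g^2)\le C\max_y\Big[\pi^>(y)R(y)\log\frac e{\pi^>(y)}\Big]\mathcal E(g).$$

*Proof.* Put $\hat g=g-g(o)$. The discrete Hardy inequality [12] states that $m(\hat g^2)\le4\max_ym^>(y)R(y)\,\mathcal E(g)$ for every nonnegative measure $m$. Taking $m=\pi$ gives the first bound. By Rothaus's inequality [14] and the variational formula for entropy,
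$$\mathrm{Ent}(g^2)\le\mathrm{Ent}(\hat g^2)+2\pi(\hat g^2)\le\sup_{U\ge0,\ \pi(U)=1}\pi\big(\hat g^2\log(1+e^2U)\big).$$
For $m=\log(1+e^2U)\pi$, Jensen's inequality gives $m^>\le\pi^>\log(1+e^2/\pi^>)$. ∎

We apply this at a single temperature. In Example II the total spin evolves under $T_i$ as a birth and death chain, which we also call $T_i$. For odd $y\ge1$,
$$T_i(y,y+2)=\frac{M-y}{2M},\qquad T_i(y,y-2)=\frac{M+y}{2M}e^{-2\beta_i(y-1)/M}.\tag{2}$$
Thus in both examples we have a chain on odd integers that commutes with reflection. Call the absolute value $y$ of its state the *magnitude*, and regard $G$ as a function of $y$.

Let $\mu_\beta$ be the equilibrium law of $y$ at inverse temperature $\beta$, and put $\mu_i=\mu_{\beta_i}$. The magnitude is a Markov chain with Dirichlet form
$$\mathcal E_i(g)=\sum_y\mu_i(y)T_i(y,y+2)\,(g(y+2)-g(y))^2.$$
Let $\tau_i$ and $L_i$ be the least constants with $\mathrm{Var}_{\mu_i}g\le\tau_i\mathcal E_i(g)$ and $\mathrm{Ent}_{\mu_i}(g^2)\le L_i\mathcal E_i(g)$. Put $\tau=\max\tau_i$ and $L=\max L_i$.

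Say that a law $\pi$ on the magnitudes has *mode* $o$ and *width* $s$, an even integer, if it is nonincreasing away from $o$ on both sides and decreases by a factor of at least $2$ over every outward step of length $s$. The rates $T_i(y+2,y)$ are bounded below. So if $\pi=\mu_i$ has width $s$, geometric sums and Lemma 7 give
$$\pi^>(y)\le s\pi(y),\qquad R(y)\le\frac{Cs}{\pi(y)},\qquad\|y-o\|_{16}\le Cs,\qquad\tau_i\le Cs^2.\tag{3}$$
The moment bound in (3) holds for any law of width $s$.

**Lemma 8.** *(a) In Example I, $\mu_i$ has mode $2M+1$ and width $s_i$, where $s_0\le CM$ and $s_i\le C\min\{M,N/i\}$ for $i\ge1$. Moreover $L\le CM^2\log M$ and $\mu_i(y\le M)\le e^{-\beta_iM}$.*

*(b) In Example II, let $-1\le\beta\le\beta^*+1$, and put $\varepsilon=\beta-1$ and $\hat\varepsilon=\max\{|\varepsilon|,M^{-1/2}\}$. Then $\mu_\beta$ has a mode $o$ and width $s\le C\sqrt{M/\hat\varepsilon}$, and*
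$$\|G-G(o)\|_8\le C\sqrt M.$$
*If $\varepsilon<M^{-1/2}$, then $\|G\|_8\le C/\hat\varepsilon$. If $\varepsilon\ge M^{-1/2}$, then $v_0=(o/M)^2$ satisfies $v_0\asymp\varepsilon$ and $v_0=3\varepsilon+O(\varepsilon^2)$. Finally, writing $\hat\varepsilon_i$ for the value at $\beta_i$,*
$$\tau_i\le CM/\hat\varepsilon_i\le CM^{3/2},\qquad L\le CM^2.$$

*Proof.* (a) The widths are immediate from $\mu_i(y)\propto e^{\beta_iy}$. Lemma 7 and (3) give $L_i\le Cs_i^2(\log M+\beta_iM)\le CM^2\log M$. For the last claim, translate $\{y\le M\}$ by whichever of $M$ and $M+1$ is even.

(b) Put $\varepsilon'=\beta(M+1)/M-1$. Directly from the binomial weights,
$$\log\frac{\mu_\beta(y)}{\mu_\beta(y+2)}=2J\Big(\frac{y+1}{M+1}\Big),\qquad J(u)=\operatorname{artanh}u-(1+\varepsilon')u.$$
Let $m$ be the largest zero of $J$ in $[0,1)$. If $\varepsilon'\le0$, then $m=0$ and $J(u)\ge|\varepsilon'|u+u^3/3$. If $\varepsilon'>0$, then $m^2\asymp\varepsilon'$, $m^2=3\varepsilon'+O(\varepsilon'^2)$, and
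$$J(u)=u\sum_{k\ge1}\frac{u^{2k}-m^{2k}}{2k+1},\qquad\text{so}\qquad |J(u)|\ge \frac{u|u^2-m^2|}3.$$
In both cases $\mu_\beta$ is unimodal with $|o-(M+1)m|\le1$. Also $|J(u)|\ge c(|\varepsilon'|d+d^3)$, where $d$ is the distance from $u$ to $\{0,m\}$.

An outward step of length $s\ge16$ crosses at least $s/4$ edges with $d\ge cs/M$. It therefore lowers $\log\mu_\beta$ by at least $c(|\varepsilon'|s^2/M+s^4/M^3)$. Since $\varepsilon'=\varepsilon+O(1/M)$, this proves the bound on the width, and (3) bounds $\tau_i$.

The claims about $v_0$ follow from those about $m^2$. We always have $o\le CM\sqrt{\hat\varepsilon}$, and $o\le C\sqrt{M/\hat\varepsilon}$ if $\varepsilon<M^{-1/2}$. The moment bounds now follow from (3) and $G-G(o)=(y-o)(y+o)/2M$.

To bound $L$, take $\pi=\mu_i$ in Lemma 7, and note that $\pi(o)\ge1/M$. For $y<o$, the bound $J\ge-\varepsilon'$ gives $\log(1/\pi(y))\le\log M+M\varepsilon'$. The bracket in Lemma 7 is then at most $Cs^2(\log M+M\hat\varepsilon)\le CM^2$.

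For $y>o$, put $b=\log(\pi(y-2)/\pi(y))\le\log M$. Since $J$ increases on $[m,1)$, we have $\pi^>(y)\le(1+1/b)\pi(y)$ and $\log(1/\pi(y))\le\log M+Mb$. The bracket is at most
$$Cs\min\{s,1+1/b\}(\log M+Mb)\le Cs(s+M)\log M\le CM^2.\qquad∎$$

## 4. STRATEGY OF THE PROOF

**Step One.** We first replace each Ising configuration by its total spin. The vector of total spins is a Markov chain, namely the swapping chain built from (2).

Couple two copies of $W$ that have the same vector of total spins as follows. They make the same swaps and update the same level. At that level, match each site of agreement with itself. Match the sites of disagreement bijectively, so that a site of the first copy and its partner in the second carry the same spin. Propose matched sites, and use the same acceptance decision.

The total spins stay equal, and an accepted flip at a site of disagreement removes two disagreements. Every proposal is accepted with probability at least $e^{-2\beta^*}$. Hence the expected number of disagreements shrinks by a factor $1-c/(nM)$ at each step.

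It follows that eigenfunctions orthogonal to the functions of the total spins have eigenvalues at most $1-c/(nM)$. Moreover, a law that is conditionally uniform given the total spins stays so. Coupling with such a law shows that $d(t)$ exceeds the corresponding distance for the total spins by an amount between $0$ and $nMe^{-ct/(nM)}$. This is $o(1)$ at the times in Theorem 3.

From now on $W$ and $\psi$ refer to the chain of total spins in Example II, while $\lambda$ remains the gap of the original chain.

**Step Two.** Write $x_i=\sigma_iy_i$, with sign $\sigma_i$ and magnitude $y_i$. Under $\psi$, the signs are independent fair coins, independent of $y=(y_0,\dots,y_N)$. The vector $y$ has law $\mu=\mu_0\otimes\cdots\otimes\mu_N$, and it is itself a Markov chain. Call its kernel $W_0$ and its gap $\Lambda_0$.

At $\pm1$, the kernel $(I+T_i)/2$ reverses the sign with probability $T_i(1,-1)/2$ and holds with probability at least $1/2$. Merge the reversal with an equal amount of holding, and call the resulting event a *refresh*. A refresh replaces the sign by a fair coin.

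For $r\ge1$, define a substochastic kernel $W_r$ on pairs $(S,y)$, where $S$ is a set of $r$ levels. The replicas at these levels carry *marks*, which travel with them in swaps. The magnitudes evolve as usual, and the chain is killed when a marked replica is refreshed.

Put $\|f\|^2=\sum_SE_\mu f(S,y)^2$ and $\sigma_S=\prod_{i\in S}\sigma_i$. The map
$$f\longmapsto\sum_{|S|=r}\sigma_Sf(S,y)\tag{4}$$
is an isometry into $\ell^2(\psi)$. Its ranges for $0\le r\le n$ are orthogonal and span $\ell^2(\psi)$. A refresh in $S$ makes the mean of $\sigma_S$ zero, and a swap permutes the indices of $\sigma$ and $y$ together. Hence (4) identifies $\tilde P$, $Q$ and $W$ on its range with their marked versions. In particular, $W_r$ is self-adjoint with spectrum in $[0,1]$.

Let $1-\Lambda_r$ be the largest eigenvalue of $W_r$. Survival of $r$ marks implies survival of each one, so $\Lambda_r\ge\Lambda_1$. Also $W_0(y,y')\ge\frac14\tilde P(y,y')$, because $Q$ holds with probability at least $1/2$. The Poincaré and logarithmic Sobolev inequalities tensorize [5, Lemma 3.2]. Therefore $\Lambda_0\ge1/(8n\tau)$, and $W_0$ satisfies the hypothesis of Lemma 6 with constant $8nL$. Together with Step One,
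$$\min\Big\{\Lambda_1,\ \frac c{n(\tau+M)}\Big\}\le\lambda\le\Lambda_1.\tag{5}$$

**Step Three.** On the range of (4), let
$$\mathcal F_r(f)=2n\langle f,[2(I-Q)+(I-\tilde P)]f\rangle.$$
By Lemma 4,
$$\|f\|^2\le b\,\mathcal F_r(f)\ \text{ for all }f\quad\Longrightarrow\quad1/\Lambda_r\le1+2nb.\tag{6}$$
To write $\mathcal F_r$ out, let a superscript $j$ denote the exchange of levels $j$ and $j+1$. Let $\mathcal D_j(S)$ be the form $\mathcal E_j$ applied to $f(S,\cdot)$ in coordinate $j$ and averaged over the other coordinates. Put $\mathcal X_j(S)=E_\mu[\rho_j(f(S,y)-f(S^j,y^j))^2]$. Then
$$\mathcal F_r(f)=\sum_S\Big[\sum_j\mathcal D_j(S)+\frac nN\sum_{j<N}\mathcal X_j(S)+2\sum_{j\in S}T_j(1,-1)E_\mu[f(S,y)^2;\,y_j=1]\Big].\tag{7}$$
The last sum is the *killing term*.

An important case is $r=1$ and $f(i,y)=\varphi_i(y_i)$, which corresponds to $F_\varphi=\sum_i\sigma_i\varphi_i(y_i)$. The squared norm is then $\|\varphi\|^2=\sum_i\mu_i(\varphi_i^2)$, and $\mathcal F_1(f)$ becomes the *one-replica form*
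$$\mathcal S(\varphi)=\sum_i\mathcal E_i^-(\varphi_i)+\sum_{i<N}V_i(\varphi),$$
where
$$\mathcal E_i^-(g)=\mathcal E_i(g)+2T_i(1,-1)\mu_i(1)g(1)^2,\qquad V_i(\varphi)=\frac{2n}N\mu_i\big(\bar\rho_i\,(\varphi_{i+1}-\varphi_i)^2\big),$$
and $\bar\rho_i(y_i)=E_\mu[\rho_i\mid y_i]$. This is the Dirichlet form of a simulated tempering chain on odd functions; compare Zheng [19]. We claim that
$$\langle F_\varphi,(I-W)F_\varphi\rangle\le(1+2N^{-1/2})\frac{\mathcal S(\varphi)}{2n}.\tag{8}$$
Put $a=\langle f,(I-\tilde P)f\rangle$ and $b=2\langle f,(I-Q)f\rangle$, so that $a+b=\mathcal S(\varphi)/2n$. A step of $Q$ changes the value of $f$ only if it moves the mark, which has probability at most $1/N$. Thus $\|(I-Q)f\|^2\le b/N$ by Cauchy–Schwarz. By (1), the left side of (8) is at most $b+(\sqrt a+\sqrt{b/N})^2$, which proves the claim.

**Step Four.** We now reduce cutoff to eigenvalue estimates.

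**Proposition 9.** *Let $N\asymp M$. The conclusion of Theorem 3 holds for the chain of Steps One and Two if the following conditions hold as $M\to\infty$.*

*(A) $\Lambda_r\ge r\lambda(1-C/\log M)$ for $1\le r\le\sqrt n$.*

*(B) $\Lambda_2\ge2\lambda(1-CM^{-1/20})$.*

*(C) There are functions $w_i$ with values in $[0,1]$ such that $\|w\|^2\ge cn$ and $\langle F_w,W^tF_w\rangle\ge(1-o(1))e^{-\lambda t}\|w\|^2$, uniformly in $t\le\lambda^{-1}\log n$.*

*(D) $nL\log M\le C/\lambda$.*

*Proof. Upper bound.* We have $\log(1/\mu_{\min})\le CnM$. By Lemma 6 and (D), after $C/\lambda$ steps from any state the law of $y$ is within $1/M$ of $\mu$. It therefore suffices to treat initial laws under which $y$ has law $\mu$ and the signs are arbitrary.

Mark every replica, and erase a mark when its replica is refreshed. Let $Z_t$ be the set of marked levels at time $t$, let $Y_t$ be the vector of magnitudes, and put $p=P(|Z_t|>\sqrt n)$. Since $E|Z_t|=\langle1,W_1^t1\rangle\le ne^{-\lambda t}$, we have $p\le\sqrt n\,e^{-\lambda t}$.

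Restrict the law of the chain at time $t$ to the event $|Z_t|\le\sqrt n$, and expand its density with respect to $\psi$ as $\sum_S\sigma_Sg_S(y)$. Given the initial state and the history of magnitudes, swaps and marks, the unmarked signs are independent fair coins. Hence $g_S=0$ for $|S|>\sqrt n$. For $|S|=r\ge1$, reversibility gives
$$|g_S(y)|\le\frac{P(S\subset Z_t,\ Y_t=y)}{\mu(y)}=(W_r^t1)(S,y).$$
Also $g_\emptyset\le1$ and $E_\mu(1-g_\emptyset)=p$. The total variation distance is therefore at most
$$p+\frac12\Big(\sum_{1\le r\le\sqrt n}\binom nre^{-2\Lambda_rt}\Big)^{1/2}.$$
Take $t=\lceil\lambda^{-1}(\frac12\log n+b)\rceil$ with $0\le b\le\log n$. By (A) and $\binom nr\le n^r/r!$, the distance is at most $e^{-b}+\frac12(\exp(Ce^{-2b})-1)^{1/2}$. This tends to $0$ as $b\to\infty$.

*Lower bound.* We use a second moment argument in the manner of Wilson [17]. Start from the density $\prod_i(1+\sigma_iw_i(y_i))$ with respect to $\psi$. Write $F=F_w$ and $v=\|w\|^2$. Then
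$$F^2=\sum_iw_i^2+2F_2,\qquad F_2=\sum_{i<j}\sigma_i\sigma_jw_iw_j,\qquad\|F_2\|^2\le v^2/2.$$
The components of the initial density with $r=0,1,2$ are $1$, $F$ and $F_2$. So at time $t$ the mean of $F$ is $\langle F,W^tF\rangle$, and its second moment is
$$v+2\langle F_2,W^tF_2\rangle\le v+v^2e^{-\Lambda_2t}.$$
Take $t=\lfloor\lambda^{-1}(\frac12\log n-b)\rfloor$ with $b$ fixed, and put $m=ve^{-\lambda t}$. Then $m\ge ce^b\sqrt v$. By (B) and (C), at time $t$ the statistic $F$ has mean at least $(1-o(1))m$ and variance at most $v+o(m^2)$. Under $\psi$ it has mean $0$ and variance $v$. Chebyshev's inequality for the event $\{F>m/2\}$ gives $d(t)\ge1-Ce^{-2b}-o(1)$. ∎

*Remark.* Condition (B) is more precise than (A) because an error in $\Lambda_2/\lambda$ is multiplied by $\log n$ in the second moment.

## 5. A LOWER BOUND FOR $\Lambda_1$

For a function $f(S,y)$, put $u(S)=E_\mu f(S,y)$. Lemma 5 gives
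$$\sum_S\mathrm{Var}_\mu f(S,\cdot)\le\tau\sum_{S,j}\mathcal D_j(S).\tag{9}$$
The next lemma assigns a resistance to each pair of neighbouring levels.

**Lemma 10.** *For all $S$ and $j<N$,*
$$(u(S)-u(S^j))^2\le R_j\big[\mathcal X_j(S)+\mathcal D_j(S)+\mathcal D_{j+1}(S)+\mathcal D_j(S^j)+\mathcal D_{j+1}(S^j)\big].$$
*In Example I one can take $R_0=CM^2$ and $R_j=C\min\{M,N/j\}^2$ for $j\ge1$. In Example II one can take*
$$R_j=C(\tau_j+\tau_{j+1})\exp\big(\min\{CM/N^2,\ \beta^*M/2N\}\big).$$

*Proof.* Write
$$u(S)-u(S^j)=[u(S)-f(S,y)]+[f(S,y)-f(S^j,y^j)]+[f(S^j,y^j)-u(S^j)].$$
Average over all coordinates except $y_j,y_{j+1}$, square, and integrate against $\rho_j\,\mu_j\otimes\mu_{j+1}$. This measure is symmetric in its two arguments, and it is dominated by $\mu_j\otimes\mu_{j+1}$. The outer terms are thus bounded by variances under $\mu_j\otimes\mu_{j+1}$. By Lemma 5, and since $\tau_j\ge1/2$, the claim holds with $R_j=C(\tau_j+\tau_{j+1})/E_\mu\rho_j$.

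Jensen's inequality gives
$$E_\mu\rho_j\ge\exp\big(-\delta E_\mu|G(y_j)-G(y_{j+1})|\big).$$
In Example II, $\frac d{d\beta}\mu_\beta(G)=\mathrm{Var}_{\mu_\beta}G\le CM$ by Lemma 8. Hence
$$E_\mu\rho_j\ge\exp(-C\delta\sqrt M-C\delta^2M)\ge ce^{-CM/N^2}.$$
Also $\rho_j\ge e^{-\delta M/2}$ everywhere. In Example I with $j\ge1$, the widths are $O(1/\delta)$, so $E_\mu\rho_j\ge c$.

It remains to treat $j=0$ in Example I. With $o=2M+1$,
$$\mu_1(y_0)=\mu_1(o)e^{-\delta(o-y_0)}\le\rho_0=(M+1)\mu_0(y_0)\rho_0.$$
Let $u'(S)$ be the mean of $f(S,\cdot)$ when $y_0$ has law $\mu_1$ in place of $\mu_0$. The resulting product law is invariant under the exchange of levels $0$ and $1$. So
$$(u'(S)-u'(S^0))^2\le(M+1)\mathcal X_0(S).$$
Finally, the squared oscillation of any $g$ is at most $CM^2\mathcal E_0(g)$. Thus $(u(S)-u'(S))^2\le CM^2\mathcal D_0(S)$, and likewise for $S^0$. ∎

*Proof of Theorem 1.* The form $\mathcal E_0^-$ is the Dirichlet form of $T_0$ on odd functions. The chain $T_0$ is simple random walk on a path in Example I, with gap at least $c/M^2$. It is the Ehrenfest chain in Example II, with gap $2/M$. Therefore
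$$\mu_0(g^2)\le R_{-1}\,\mathcal E_0^-(g),\qquad R_{-1}=\begin{cases}CM^2&\text{in Example I,}\\ M/2&\text{in Example II.}\end{cases}\tag{10}$$
Take $r=1$. Telescoping from level $0$ and using (10), Lemma 10 and Cauchy–Schwarz, we get $u(i)^2\le C\big(\sum_{j\ge-1}R_j\big)\mathcal F_1(f)$ for every $i$. By (9) and (6),
$$1/\Lambda_1\le Cn\tau+Cn^2\sum_{j\ge-1}R_j.$$
In Example I the sum is at most $CM(M+N)$. In Example II, Lemma 8 gives $\sum_j\tau_j\le CM(\sqrt M+N\log M)$. Now apply (5). ∎

*Proof of Theorem 2(a).* The upper bound on $1/\lambda$ is in Theorem 1. For the lower bound, take $\varphi_i(y)=\min\{y/M,1\}$ for all $i$. Then $\|\varphi\|^2\ge n/2$ and every $V_i(\varphi)$ vanishes. By Lemma 8(a),
$$\mathcal S(\varphi)\le CM^{-2}\sum_ie^{-\beta_iM}\le CM^{-2}.$$
So (8) gives $\lambda\le\Lambda_1\le C/(nM)^2$. ∎

## 6. A LOWER BOUND FOR $\Lambda_r$ IN EXAMPLE I

Let $N\asymp M$. By (5) and the preceding proof, $\lambda=\Lambda_1\asymp M^{-4}$ for large $M$. Condition (D) follows from Lemma 8(a). For the other conditions, we show that the marks equilibrate much faster than they are erased, and that erasures do not come in large clusters.

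Let $W_r^\circ$ be the chain with $r$ marks and no killing. By the theorem of Caputo, Liggett and Richthammer [4], the symmetric exclusion process on a weighted graph has spectral gap at least that of a single random walk with the same rates. On the path $\{0,\dots,N\}$ with rates $1/R_j$, telescoping from $N$ bounds the relaxation time of the walk by
$$\sum_j(j+1)R_j\le CM^2\log M.$$
Apply this to the function $u(S)$. Neither Lemma 10 nor (9) uses the killing term. With Lemma 4 on functions of mean zero, they show that $W_r^\circ$ has relaxation time at most
$$t_\circ=CM^3\log M,$$
uniformly in $r$.

Let $q_r(t)$ be the probability that $W_r$ survives $t$ steps, starting from a uniform $S$ and an independent $y$ of law $\mu$. The following estimate is a version of one by Aldous and Brown [1]:
$$(1-t_\circ\Lambda_r)(1-\Lambda_r)^t\le q_r(t)\le(1-\Lambda_r)^t.\tag{11}$$
To check it, take inner products under this initial law, so that $q_r(t)=\langle1,W_r^t1\rangle$. Let $\phi\ge0$ be a top eigenfunction of $W_r$ with $E\phi^2=1$. Then
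$$1-\Lambda_r\le\langle\phi,W_r^\circ\phi\rangle\le1-\mathrm{Var}(\phi)/t_\circ.$$
Hence $(E\phi)^2\ge1-t_\circ\Lambda_r$, and (11) follows from the spectral expansion. Since $t_\circ\lambda\to0$, the case $r=1$ proves (C) with $w_i\equiv1$.

**Lemma 11.** *Start with $y$ of law $\mu$. Let $U$ be the number of distinct replicas refreshed during the first $t_1=\lfloor M^{3.1}\rfloor$ steps. Then $P(U>M^{0.3})\le M^{-10}$ for large $M$.*

*Proof.* By stationarity and Lemma 8(a), except with probability at most $n(t_1+1)e^{-c\log^2M}$, no level $i>\log^2M$ has $y_i\le M$ at any time up to $t_1$. On this event, at most $1+\log^2M$ replicas lie in $\{y\le M\}$ at each time.

Follow one replica through its swaps. While its magnitude is at most $M$, the magnitude has nonnegative drift at every level. Its martingale part has increments bounded by $4$ and conditional variance at most $2/n$ per step.

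Freedman's inequality [7] says that a martingale with increments bounded by $b$ and total conditional variance at most $v$ falls by $x$ with probability at most $\exp(-x^2/(2v+2bx))$. So a fall of $M/2$ within $t_2=\lfloor M^{2.9}\rfloor$ steps of a given time has probability at most $e^{-cM^{0.1}}$. A union bound excludes such falls for all replicas and all starting times up to $t_1$.

A refreshed replica has visited $y=1$. It therefore either started in $\{y\le M\}$ or spent at least $t_2$ steps there. Hence
$$U\le(1+\log^2M)\big(1+(t_1+1)/t_2\big)\le M^{0.3}.\qquad∎$$

By (11),
$$EU/n=1-q_1(t_1)\ge t_1\lambda(1-t_1\lambda).$$
In particular $EU\ge1$, so Lemma 11 gives $EU^2\le2M^{0.3}EU$. For $r\le\sqrt n$, (11) and Bonferroni's inequality now yield
$$(t_\circ+t_1)\Lambda_r\ge1-q_r(t_1)\ge\frac{r\,EU}n-\frac{r^2EU^2}{n^2}\ge rt_1\lambda(1-CM^{-0.2}).$$
Since $t_\circ/t_1\le CM^{-0.1}\log M$, we obtain $\Lambda_r\ge r\lambda(1-CM^{-1/20})$. This proves (A) and (B), and hence Theorem 3 for Example I. ∎

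## 7. BOUNDS FOR THE ONE-REPLICA FORM IN EXAMPLE II

In this section and the next, we consider Example II with $\beta^*>1$ and $\sqrt M\le N\le KM$. Put
$$\xi=\frac{\sqrt M}N\le1,\qquad A=\frac3{16}(\beta^*-1)M^2\log M.$$
Call level $i$ *cold* if $\varepsilon_i=\beta_i-1\ge M^{-1/2}$, and in that case put $\eta_i=1/(\varepsilon_i\sqrt M)\le1$. Since $\delta\le\beta^*M^{-1/2}$, sums over levels can be compared with integrals. For instance,
$$\delta\sum_{\rm cold}\frac1{\varepsilon_i}\le\frac12\log M+C,\qquad\delta\sum_{\rm cold}\frac{\sqrt{\varepsilon_i}+\eta_i}{\varepsilon_i}\le C.\tag{12}$$

We first compare neighbouring levels. Let $\bar G_i=G-\mu_i(G)$ and $\gamma_i=\delta\|\bar G_i\|_8$, with norms taken under $\mu_i$. Lemma 8 gives $\gamma_i\le C\xi$ at all levels, and $\gamma_i\le C\delta/\hat\varepsilon_i$ at levels that are not cold. Consequently
$$\sum_{\text{not cold}}\gamma_i^2\tau_i\le C\delta M^2,\qquad\sum_i\gamma_i^2\tau_i\le C\delta M^2\log M.\tag{13}$$
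The logarithm of the partition function has second derivative $\mathrm{Var}_{\mu_\beta}G\le CM$ on $[-1,\beta^*+1]$. So $\mu_i(e^{t\bar G_i})\le e^{CMt^2}$ for $|t|\le1$. With the Cauchy–Schwarz and Jensen inequalities, this gives
$$\mu_i(e^{8\delta|\bar G_i|})\le C,\qquad\mu_i(e^{3\delta|\bar G_i|})\le1+C\xi,\qquad\frac{\mu_{i\pm1}}{\mu_i}=\frac{e^{\pm\delta\bar G_i}}{\mu_i(e^{\pm\delta\bar G_i})}\le e^{\delta|\bar G_i|}.\tag{14}$$
From $|e^x-1-x|\le x^2e^{|x|}$ and Hölder's inequality we then get
$$\Big\|\frac{\mu_{i\pm1}}{\mu_i}-1\mp\delta\bar G_i\Big\|_2\le C\gamma_i^2,\qquad\Big\|\frac{\mu_{i\pm1}}{\mu_i}-1\Big\|_2\le C\gamma_i.\tag{15}$$

Let $H_i$ be the least constant such that $(\mu_{i+1}(g)-\mu_i(g))^2\le H_i\,\mathcal E_i(g)$ for all $g$. By (15), $H_i\le C\gamma_i^2\tau_i$. The constant $3/8$ in Theorem 2 comes from the following sharper bound.

**Lemma 12.** *At a cold level,*
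$$H_i\le\frac{3\delta^2M^2}{8\varepsilon_i}\big(1+C(\sqrt{\varepsilon_i}+\eta_i+\xi)\big).$$

*Proof.* We drop the subscript $i$ and show that $\bar G$ is almost an eigenfunction of $T$. Put $u=y/M$ and $v=u^2=2G/M$. Lemma 8 gives
$$\|v-v_0\|_4\le CM^{-1/2},\qquad v_0=3\varepsilon+O(\varepsilon^2).\tag{16}$$
By (2),
$$(T-I)G=uD(u)+O(1/M),\qquad D(u)=(1-u)-(1+u)e^{-2(1+\varepsilon)u}.$$
Taylor expansion gives, uniformly for $0\le u\le1$,
$$D'(u)=2\varepsilon-2u^2+O(\varepsilon u+u^3),\qquad \frac{D(u)}u=2\varepsilon-\tfrac23u^2+O(\varepsilon u+u^3).$$
Hence
$$\frac d{dv}\big(uD(u)+2\varepsilon v\big)=\tfrac43(3\varepsilon-v)+O(\varepsilon u+u^3)=O(|v-v_0|+\varepsilon^{3/2}).$$
Integrate from $v_0$ and use (16). It follows that the mean-zero function
$$\zeta=\bar G+\frac M{4\varepsilon}(T-I)G$$
satisfies
$$\|\zeta\|_2\le\frac{CM}\varepsilon\Big(\frac1M+\frac{\varepsilon^{3/2}}{\sqrt M}\Big)=C\sqrt M(\eta+\sqrt\varepsilon).$$
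Also, since $T(y,y+2)\le1/2$,
$$\mathcal E_i(G)\le2\mu_i(v)+C/M\le6\varepsilon(1+C(\varepsilon+\eta)).$$
Now $\mu_i(\bar Gg)=\frac M{4\varepsilon}\mathcal E_i(G,g)+\mu_i(\zeta g)$. Together with (15) and the Poincaré inequality, this gives
$$H_i^{1/2}\le\frac{\delta M}{4\varepsilon}\mathcal E_i(G)^{1/2}+\big(\delta\|\zeta\|_2+C\gamma_i^2\big)\tau_i^{1/2}.$$
Insert $\tau_i\le CM/\varepsilon$ and $\gamma_i^2\le C\xi\delta\sqrt M$ to finish. ∎

At a cold level $N-i\le(\beta^*-1)/\delta$. So (12), (13) and Lemma 12 give
$$\sum_{i<N}(N-i)H_i\le A\Big(1+C\xi+\frac C{\log M}\Big).\tag{17}$$

For weights $\theta_i\in(0,1]$, let $\mathcal S^\theta$ be the form $\mathcal S$ with $V_i$ replaced by $\theta_iV_i$. Eigenvalues of these forms are taken relative to $\|\varphi\|^2$. Let $\lambda_*$ be the smallest eigenvalue of $\mathcal S$.

**Proposition 13.** *(a) For every level $k$, we have $\mu_k(\varphi_k)^2\le\Gamma_k\,\mathcal S^\theta(\varphi)$, where*
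$$\Gamma_k=\sum_{i<k}H_i+CM+C\sum_i\theta_i^{-1}.$$

*(b) The two smallest eigenvalues $\lambda',\lambda''$ of $\mathcal S^\theta$ satisfy*
$$\frac1{\lambda'}+\frac1{\lambda''}\le A\Big(1+C\xi+\frac C{\log M}\Big)+Cn\sum_i\theta_i^{-1}.$$

*(c) $1/\lambda_*\ge A(1-C/\log M)$.*

*Proof.* (a) Put $u_i=\mu_i(\varphi_i)$. Then
$$u_{i+1}-u_i=(\mu_{i+1}-\mu_i)(\varphi_i)+\mu_{i+1}(\varphi_{i+1}-\varphi_i).$$
Since $\delta\mu_{i+1}(|\bar G_i|)\le C$, Jensen's inequality gives $\bar\rho_i\ge ce^{-\delta|\bar G_i|}$. By (14), $\sum_y\mu_{i+1}^2/(\mu_i\bar\rho_i)\le C$. Therefore
$$|u_{i+1}-u_i|\le\big(H_i\,\mathcal E_i(\varphi_i)\big)^{1/2}+CV_i(\varphi)^{1/2}.$$
Telescope from level $0$, use (10) and $H_0\le CM$, and apply Cauchy–Schwarz to the whole sum.

(b) Let $\Phi',\Phi''$ be corresponding orthonormal eigenfunctions. Then $\Phi'/\sqrt{\lambda'}$ and $\Phi''/\sqrt{\lambda''}$ are orthonormal for the inner product defined by $\mathcal S^\theta$. Part (a) and Bessel's inequality give
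$$\frac{\mu_k(\Phi'_k)^2}{\lambda'}+\frac{\mu_k(\Phi''_k)^2}{\lambda''}\le\Gamma_k.$$
The Poincaré inequality gives $\sum_k\mu_k(\Phi'_k)^2\ge1-\tau\lambda'$, and likewise for $\Phi''$. Summing over $k$, we get
$$\frac1{\lambda'}+\frac1{\lambda''}\le2\tau+\sum_k\Gamma_k.$$
Now use (17) and $\tau+nM\le CA/\log M$.

(c) Take $\varphi_i=g$ for all $i$, where $g(y)=\max\{0,\log(y/M^{3/4})\}$. The killing terms and the $V_i$ vanish. With $v=(y/M)^2$,
$$\mathcal E_i(g)\le\frac2{M^2}\,\mu_i\Big[\frac1{\max\{v,M^{-1/2}\}};\ y>M^{3/4}-2\Big].$$
At a level that is not cold, Chebyshev's inequality and $\|G\|_2\le C/\hat\varepsilon_i$ bound this by $CM^{-5/2}\hat\varepsilon_i^{-2}$. These bounds sum to at most $C/(\delta M^2)$.

At a cold level, $v_0\asymp\varepsilon_i$, so (16) gives $\mu_i(v<v_0/2)\le C\eta_i^4$. On the complementary event, $1/v\le1/v_0+2|v-v_0|/v_0^2$. Hence
$$\mathcal E_i(g)\le\frac2{3\varepsilon_iM^2}\big(1+C(\varepsilon_i+\eta_i)\big).$$
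By (12),
$$\mathcal S(\varphi)\le\frac{\log M+C}{3\delta M^2}.$$
On $\{v\ge v_0/2\}$ we have $g\ge\frac14\log M-\frac12|\log\varepsilon_i|-C$. Therefore
$$\|\varphi\|^2\ge\sum_{\rm cold}\Big[\frac{\log^2M}{16}(1-C\eta_i^4)-C(1+|\log\varepsilon_i|)\log M\Big]\ge\frac{(\beta^*-1)\log^2M}{16\,\delta}\Big(1-\frac C{\log M}\Big).$$
The ratio of the last two displays proves (c). ∎

Part (c) and (8) give
$$\lambda\le\Lambda_1\le(1+2N^{-1/2})\frac{\lambda_*}{2n},\qquad\frac1\lambda\ge2nA\Big(1-\frac C{\log M}\Big).\tag{18}$$
This is the lower bound in Theorem 2(b). It also shows, by (5), that $\lambda=\Lambda_1$ for large $M$.

## 8. A LOWER BOUND FOR $\Lambda_r$ IN EXAMPLE II

It remains to compare $\mathcal F_r$ with $\mathcal S$ in the opposite direction. We single out one marked replica and average over all the others. Their law depends on the level of the marked replica, so plain averaging creates an error whenever that replica moves. We reduce this error by also averaging their law over $\ell$ consecutive levels.

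Number the marks, so that $f$ becomes a symmetric function of $r$ distinct levels. This multiplies both $\|f\|^2$ and $\mathcal F_r(f)$ by $r!$, and we keep the same notation. Describe a state by $(B,i,y,z)$, where:

- $i$ and $y$ are the level and magnitude of the first marked replica;
- $z=(z_1,\dots,z_N)$ lists the other magnitudes in order of level;
- $B$ records the positions in this list of the other $r-1$ marks.

Given $i$, the pair $(y,z)$ has law $\mu_i\otimes\nu_i$, where
$$\nu_i=\bigotimes_{p\le i}\mu_{p-1}\otimes\bigotimes_{p>i}\mu_p.$$
A swap of the first marked replica from level $i$ to level $i+1$ leaves $B$, $y$ and $z$ unchanged.

Fix an integer $1\le\ell\le\xi^{-2}$, and define
$$\bar\nu_i=\frac1\ell\sum_{k=0}^{\ell-1}\nu_{(i+k)\wedge N},\qquad\varphi^B_i(y)=\sum_z\bar\nu_i(z)f(B,i,y,z).$$
Also put
$$\chi=\xi+\ell\xi^2,\qquad e_i=\frac1{\ell^2}\sum_{i<p\le(i+\ell)\wedge N}\gamma_p^2\tau_p.$$
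By (13),
$$\sum_ie_i\le\frac{C\delta M^2\log M}\ell,\qquad\max_ie_i\le\frac{C\delta M^2\log M}{\ell^2}.\tag{19}$$
Let $\mathcal S^{\theta,B}$ be $\mathcal S^\theta$ with $\theta_i$ halved whenever $i+1\in B$.

**Proposition 14.** *Let $0<\kappa\le1$. For any set $\mathcal J$ of pairs $(B,i)$,*
$$\sum_{\mathcal J}(\mu_i\otimes\nu_i)\big(f(B,i,\cdot)^2\big)\le(1+\chi)\sum_{\mathcal J}\mu_i\big((\varphi_i^B)^2\big)+C\tau\,\mathcal F_r(f).\tag{20}$$
*Moreover,*
$$\sum_B\mathcal S^{\theta,B}(\varphi^B)\le\Big[\frac{1+C\chi+C\kappa}r+\frac C\kappa\max_i\theta_ie_i\Big]\mathcal F_r(f).\tag{21}$$

*Proof.* Assign to each mark the terms of (7) for its killing, for the updates of its replica, and for the swaps of its replica. A swap of two marked replicas is shared equally between them. By symmetry, the share of the first mark is at most $\mathcal F_r(f)/r$. Its halved swaps are those between levels $i$ and $i+1$ with $i+1\in B$.

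Let $\mathcal Z(B,i,y)$ be the sum, over the coordinates of $z$, of the update Dirichlet forms of $f(B,i,y,\cdot)$ under $\nu_i$. Then
$$\sum_{B,i,y}\mu_i(y)\mathcal Z(B,i,y)\le\mathcal F_r(f).\tag{22}$$

For $i\le j\le(i+\ell)\wedge N$, the density
$$\frac{\nu_j}{\nu_i}(z)=\prod_{i<p\le j}\frac{\mu_{p-1}}{\mu_p}(z_p)$$
is a product of independent factors of mean one. By (15), its second moment is at most $(1+C\xi^2)^\ell\le1+C\chi$. By convexity,
$$\nu_i\big((\bar\nu_i/\nu_i)^2\big)\le1+C\chi.\tag{23}$$

*Norms.* Fix $(B,i,y)$. By (23), $(\varphi_i^B-\nu_i(f))^2\le C\chi\,\mathrm{Var}_{\nu_i}f$. Hence
$$\nu_i(f^2)\le(1+\chi)(\varphi^B_i)^2+C\,\mathrm{Var}_{\nu_i}f.$$
Lemma 5 gives $\mathrm{Var}_{\nu_i}f\le\tau\mathcal Z$, and (20) follows from (22).

*Updates and killing.* By Cauchy–Schwarz and (23), $\mathcal E_i^-(\varphi_i^B)$ is at most $1+C\chi$ times the update and killing terms of the first mark at $(B,i)$.

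*Swaps.* Fix $B$ and $y$, and write $f_i=f(B,i,y,\cdot)$ and $j=(i+\ell)\wedge N$. Then
$$\varphi^B_{i+1}(y)-\varphi^B_i(y)=\bar\nu_{i+1}(f_{i+1}-f_i)+\frac1\ell\,\mathrm{Cov}_{\nu_i}\Big(f_i,\frac{\nu_j}{\nu_i}\Big)=:X_1+X_2.$$
By (15), $E\,\mathrm{Var}_p(\nu_j/\nu_i)\le C\gamma_p^2$ for $i<p\le j$, and this quantity vanishes for other $p$. Lemma 5 and Cauchy–Schwarz therefore give
$$X_2^2\le Ce_i\,\mathcal Z(B,i,y).\tag{24}$$
For $X_1$, regard $\rho_i$ as a function of $y$ and $z_{i+1}$. By Cauchy–Schwarz,
$$\bar\rho_i(y)X_1^2\le\nu_i\big(\rho_i(f_{i+1}-f_i)^2\big)\cdot\nu_i\Big(\Big(\frac{\bar\nu_{i+1}}{\nu_i}\Big)^2\frac{\bar\rho_i}{\rho_i}\Big).\tag{25}$$
The function $\log\rho_i$ is $\delta$-Lipschitz in $G(z_{i+1})$. So (14) gives, uniformly in $y$,
$$\bar\rho_i/\rho_i\le(1+C\xi)\,e^{\delta|\bar G_{i+1}(z_{i+1})|}.$$
To bound the last factor in (25), it suffices by convexity to replace $\bar\nu_{i+1}$ by a single $\nu_k$ with $i<k\le j$. The expectation then factors over coordinates. The coordinate $z_{i+1}$ contributes at most $1+C\xi$ by (14), and the others together contribute at most $1+C\chi$. So the last factor in (25) is at most $1+C\chi$.

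Finally, use
$$(X_1+X_2)^2\le(1+\kappa)X_1^2+(2/\kappa)X_2^2,$$
and sum with the weights of $\mathcal S^{\theta,B}$. By (25), the $X_1$ terms are at most $1+C\chi+C\kappa$ times the swap terms in the share of the first mark. By (24) and (22), the $X_2$ terms are at most $C\kappa^{-1}\max_i(\theta_ie_i)\,\mathcal F_r(f)$. This proves (21). ∎

*Proof of Theorem 2(b).* Only the upper bound remains. Take
$$r=1,\qquad\ell=\lfloor1/\xi\rfloor,\qquad\kappa=\xi^{1/3},\qquad\theta_i=\min\{1,\kappa^2/e_i\}.$$
Then $\chi\le2\xi$, and (21) gives $\mathcal S^\theta(\varphi)\le(1+C\kappa)\mathcal F_1(f)$. By (19),
$$n\sum_i\theta_i^{-1}\le n^2+\frac n{\kappa^2}\sum_ie_i\le CA\Big(\frac1{\log M}+\kappa\Big).$$
Proposition 13(b) and (20) now give
$$\|f\|^2\le A\Big(1+C\xi^{1/3}+\frac C{\log M}\Big)\mathcal F_1(f).$$
Apply (6), and recall that $\lambda=\Lambda_1$ and $2nA=\frac38(\beta^*-1)(N+1)M^2\log M$. ∎

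*Proof of Theorem 3 for Example II.* Now $N\asymp M$, so $\xi\asymp M^{-1/2}$. Condition (D) follows from $L\le CM^2$ and (18). Take $\theta_i\equiv1$, $\ell=\lfloor M^{5/6}\rfloor$ and $\kappa=M^{-1/20}$, and write $\mathcal S^B$ for $\mathcal S^{\theta,B}$. Then $\chi\le CM^{-1/6}$, and (19) and (21) give
$$\sum_B\mathcal S^B(\varphi^B)\le\Big[\frac{1+C\kappa}r+CM^{-3/5}\Big]\mathcal F_r(f)\le\frac{1+C\kappa}r\,\mathcal F_r(f)\qquad(r\le\sqrt n).\tag{26}$$
All the weights in $\mathcal S^B$ are at least $1/2$. For such weights, Proposition 13(a) holds with $\Gamma_k\le CM\log M$, by (13). The right side of Proposition 13(b) is at most $A(1+C/\log M)$.

*Condition (A).* By (20), (26) and Proposition 13(b),
$$\|f\|^2\le\Big[\frac Ar\Big(1+\frac C{\log M}\Big)+C\tau\Big]\mathcal F_r(f).$$
For $r\le\sqrt n$ we have $r\tau\le CM^2\le CA/\log M$. So (6) and (18) give (A).

*Condition (B).* Let $\Phi\ge0$ be a unit eigenfunction of $\mathcal S$ for $\lambda_*$. Parts (b) and (c) of Proposition 13 show that $\lambda_*\asymp1/A$ and that the next eigenvalue of $\mathcal S$ is at least $c\lambda_*\log M\ge4\lambda_*$.

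For $r=2$, the set $B$ is a single position $p$, and $\mathcal S^B=\mathcal S-\frac12V_{p-1}$. Write $\varphi=a\Phi+\varphi^\perp$, with $\varphi^\perp$ orthogonal to $\Phi$. Since $V_{p-1}(\varphi)\le3a^2V_{p-1}(\Phi)+\frac32\mathcal S(\varphi^\perp)$, we have
$$\mathcal S^B(\varphi)\ge a^2\big(\lambda_*-\tfrac32V_{p-1}(\Phi)\big)+\tfrac14\mathcal S(\varphi^\perp)\ge\big(\lambda_*-\tfrac32V_{p-1}(\Phi)\big)\|\varphi\|^2.\tag{27}$$
Call $p$ *bad* if $V_{p-1}(\Phi)>\kappa\lambda_*$. There are at most $1/\kappa$ bad positions, because $\sum_iV_i(\Phi)\le\lambda_*$. By (20), (26) and (27), the states in which $p$ is not bad contribute at most
$$\Big[\frac{1+C\kappa}{2\lambda_*}+C\tau\Big]\mathcal F_2(f)$$
to $\|f\|^2$.

If $p$ is bad, the second mark is at level $p-1$ or $p$. It thus lies in a fixed set $\mathcal I$ of at most $2/\kappa$ levels. By symmetry, these states contribute no more than the states in which the first mark lies in $\mathcal I$. Proposition 13(a) and the Poincaré inequality give
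$$\sum_{i\in\mathcal I}\mu_i\big((\varphi_i^B)^2\big)\le\big(C\kappa^{-1}M\log M+\tau\big)\mathcal S^B(\varphi^B).$$
By (20) and (26), the bad states therefore contribute at most $CM^{3/2}\mathcal F_2(f)$. Since $M^{3/2}\lambda_*\le C\kappa$, we conclude that
$$\|f\|^2\le\frac{1+C\kappa}{2\lambda_*}\,\mathcal F_2(f).$$
With (6) and (18), this proves (B).

*Condition (C).* For $r=1$ we have $\mathcal S^B=\mathcal S$. So (20), (26) and (6) give
$$\frac{\lambda_*}{2n}\le(1+C\kappa)\lambda.\tag{28}$$
Rescale $\Phi$ so that $\|\Phi\|^2=n$. Proposition 13(a) gives $\mu_k(\Phi_k)^2\le Cn\lambda_*M\log M\le C$. Choose a constant $b\ge2\max_k\mu_k(\Phi_k)$. On $\{\Phi_k>b\}$ we have $\Phi_k\le2(\Phi_k-\mu_k(\Phi_k))$, and therefore
$$\sum_k\mu_k(\Phi_k^2;\,\Phi_k>b)\le4\tau\lambda_*n\le CnM^{-1/2}.$$
Put $w=\min\{\Phi/b,1\}$. Truncation does not increase $\mathcal S$. Hence $\|w\|^2\ge cn$ and $\mathcal S(w)\le(1+CM^{-1/2})\lambda_*\|w\|^2$. By (8) and (28),
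$$\langle F_w,(I-W)F_w\rangle\le(1+C\kappa)\lambda\|w\|^2.$$
The spectrum of $W$ is nonnegative, so Jensen's inequality for the spectral measure of $F_w$ gives
$$\langle F_w,W^tF_w\rangle\ge\big(1-(1+C\kappa)\lambda\big)^t\|w\|^2.$$
This proves (C), because $\kappa\log n\to0$ and $\lambda\log n\to0$. Proposition 9 and Step One complete the proof. ∎
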